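# Approximating the Pareto Frontiers of the Projected Multi-objective SVM for All Misclassification Costs at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

The Projected Multi-objective SVM (**PM**) of Liu, Martín-Barragán and Prieto maximizes one margin for each ordered pair of classes. Their main theorem generates its Pareto-optimal solutions from one binary SVM per pair, provided that the misclassification costs are fixed in advance. In this paper, we let the costs vary. For classes of at most $n$ objects and $0<\varepsilon\le 1/2$, we show that $O(\varepsilon^{-3/2}\log^2(n/\varepsilon))$ binary solutions per pair generate the Pareto frontiers for all positive costs, within a factor $1+\varepsilon$ in every margin. The bound is independent of the dimension and geometry of the data. It holds for any norm on the normal vectors and any $\ell_r$ norm on the slacks. We also give a bound for each width of the cost range, with three different regimes. For the original Euclidean model in unrestricted dimension, and for $n^{-1/8}\le\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ an absolute constant, we prove that all three are optimal in the worst case up to constant factors.

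**Keywords:** Multiple objective programming, Support vector machine, Misclassification costs, Approximate Pareto frontier

## 1. Introduction

In many applications of supervised classification, some errors matter more than others, and the user cannot say exactly how much more. For the SVM of Cortes and Vapnik (1995), this has motivated multi-objective models, which offer a set of classifiers to choose from.

For two classes, Carrizosa and Martin-Barragan (2006) described the Pareto-optimal solutions of a model with one margin per class. Multi-class models, solved through second-order cone programs (SOCPs), are surveyed in Tatsumi and Tanino (2014). Liu et al. (2021) introduced **PM** and proved that its Pareto-optimal solutions are obtained by rescaling and shifting one binary SVM for each pair of classes (their Theorem 3.3 and Corollary 3.4).

This characterization holds for one vector of misclassification costs, which Liu et al. select by cross validation. Rescaling and shifting never rotate a hyperplane, whereas a change of costs usually does. Thus, each new cost vector calls for new training.

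The dependence of classifiers on such parameters has been studied in two ways. Exact methods trace solution paths or surfaces, e.g. Bach et al. (2006); Shin et al. (2014); Gu et al. (2015), but even a path can have exponentially many pieces (Gärtner et al., 2012). Approximate methods cover a parameter interval with $O(\varepsilon^{-1/2})$ solutions under suitable assumptions, e.g. Giesen et al. (2012); Ndiaye et al. (2019), and have been extended to several parameters by Blechschmidt et al. (2015). Their constants depend on the parameter range or on the data. For instance, the relative-error bound of Mairal and Yu (2012) for the Lasso is $\lceil T/\sqrt\varepsilon\rceil$, where $T$ is the logarithmic length of the path. Likewise, general bounds for approximate Pareto sets (Papadimitriou and Yannakakis, 2000; Diakonikolas and Yannakakis, 2008) depend on the range of the objective values.

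In this paper, we extend the theorem of Liu et al. from one cost vector to a range of costs, possibly unbounded. Suppose that each class has at most $n$ objects, that each cost is known up to a factor $e^T$, and that we accept a loss of a factor $1+\varepsilon\le 3/2$ in each margin. Put $L=\log(n/\varepsilon)$. Theorem 3.5 shows that the following numbers of binary solutions per pair suffice, up to an absolute constant.

| Width of the cost range | Solutions per pair |
|---|---|
| $0\le T\le L$ | $1+T^2/\varepsilon$ |
| $L\le T\le L/\varepsilon$ | $T^{1/2}L^{3/2}/\varepsilon$ |
| $L/\varepsilon\le T\le\infty$ | $L^2/\varepsilon^{3/2}$ |

For $T=0$, one solution suffices with no loss, which in the Euclidean case is the theorem of Liu et al. The first row is what a geometric grid in the style of Mairal and Yu gives. The other two improve on that grid, and the last does not depend on the cost range. Theorem 4.3 shows that every row is optimal in the worst case for the Euclidean model, when $n^{-1/8}\le\varepsilon\le\varepsilon_0$ and the dimension is unrestricted. This remains true if scales, intercepts and slacks may be re-optimized for each cost vector. To our knowledge, the last two rows and these lower bounds are new.

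Section 2 recalls the model and states the problem. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 concludes, and two lemmas are proved in the appendices.

## 2. Multi-class classification

Let $G=\{1,\dots,m\}$, $m\ge2$. Class $p\in G$ is a nonempty family $I_p$ of at most $n$ objects in $\mathbb R^l$, where $n\ge2$ and repetitions are allowed. Fix a norm $\|\cdot\|$ on row vectors and $r\in[1,\infty]$. Logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Each pair $p<q$ has a block of variables $z^{pq}=(\omega^{pq},b^{pq},\xi^{pq},\xi^{qp})$. It consists of a hyperplane and of nonnegative slack vectors indexed by $I_p$ and $I_q$. For positive costs $C=(c^{pq})_{p\ne q}$, define

$$u^{pq}=\min_{x\in I_p}(\omega^{pq}x+b^{pq}+\xi^{pq}_x),\qquad u^{qp}=\min_{x\in I_q}(-\omega^{pq}x-b^{pq}+\xi^{qp}_x),$$

$$F_C^{pq}(z^{pq})=\|\omega^{pq}\|^2+c^{pq}\|\xi^{pq}\|_r^2+c^{qp}\|\xi^{qp}\|_r^2,\qquad \Phi_C(z)^2=\sum_{p<q}F^{pq}_C(z^{pq}).$$

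The margins are $\varrho_C^{pq}(z)=u^{pq}/\Phi_C(z)$, and **PM**$(C)$ is the problem

$$\max_z\ \big(\varrho_C^{pq}(z)\big)_{p\neq q}\qquad\text{s.t.}\quad u^{pq}>0,\quad \xi^{pq}\ge0,\quad p\ne q. \tag{1}$$

In the *Euclidean case*, where $\|\cdot\|$ is Euclidean and $r=2$, this is exactly the model of Liu et al. (2021). A feasible point is *Pareto-optimal* if no feasible point increases a margin without decreasing another. It is *weakly Pareto-optimal* if no feasible point increases all margins.

The binary problem of the pair $p<q$ is

$$V_C^{pq}=\min\big\{F_C^{pq}(z^{pq}) : u^{pq},u^{qp}\ge1,\ \ \xi^{pq},\xi^{qp}\ge0\big\}. \tag{2}$$

We call its feasible points *seeds*. They form a closed convex set that does not depend on $C$. The sublevel sets are compact, because the constraints bound $b^{pq}$ in terms of the other variables. So the minimum is attained. It is positive, since $b^{pq}\ge1$ and $-b^{pq}\ge1$ are incompatible.

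Given one seed $\hat z^{pq}$ per pair and positive numbers $\mu=(\mu^{pq})_{p\ne q}$, put $\sigma^{pq}=(\mu^{pq}+\mu^{qp})/2$. The *expansion* of these seeds with parameter $\mu$ is the point

$$(\omega^{pq},\xi^{pq},\xi^{qp})=\sigma^{pq}(\hat\omega^{pq},\hat\xi^{pq},\hat\xi^{qp}),\qquad b^{pq}=\sigma^{pq}\hat b^{pq}+\frac{\mu^{pq}-\mu^{qp}}2. \tag{3}$$

It satisfies $u^{pq}\ge\mu^{pq}$ for all $p\ne q$, so it is feasible to Eq. (1). Eq. (3) is the formula of Liu et al., with $\mu^{pq}$ inversely proportional to their weights.

A *cost box of width at most* $T\in[0,\infty]$ is a product $\mathcal C=\prod_{p\ne q}J^{pq}$ of nonempty intervals of $(0,\infty)$, such that $c'/c\le e^T$ whenever $c,c'\in J^{pq}$.

**Definition 2.1.** Lists of seeds, one list per pair, form an *$\varepsilon$-generator* for $\mathcal C$ if, for every $C\in\mathcal C$, one seed can be selected from each list with the following property. For every feasible $z$, some expansion $z'$ of the selected seeds satisfies

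$$\varrho^{pq}_C(z')\ge\frac{\varrho_C^{pq}(z)}{1+\varepsilon}\qquad\text{for all }p\ne q. \tag{4}$$

Our problem is to find how long these lists have to be.

## 3. Projected multi-objective SVM with varying costs

We first reduce the problem to Eq. (2). Part (1) below is the theorem of Liu et al., extended to general norms. The idea of rescaling and shifting is due to them and to Carrizosa and Martin-Barragan (2006).

**Lemma 3.1.** *Fix positive costs $C$.*

1. *The Pareto-optimal solutions of Eq. (1), its weakly Pareto-optimal solutions, and the expansions of optimal seeds form the same set.*
2. *If the selected seeds have $F_C^{pq}\le(1+\varepsilon)^2V_C^{pq}$ for all pairs, then for every feasible $z$ their expansion $z'$ with $\mu=u(z)$ satisfies Eq. (4).*
3. *If $z$ is feasible and $\varrho_C^{pq}(z),\varrho_C^{qp}(z)\ge\kappa>0$, there is a seed with $F_C^{pq}\le\kappa^{-2}$ whose normal is a positive multiple of $\omega^{pq}$.*

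*Proof.* Let $z$ be feasible. Solving Eq. (3) for $\hat z$ with $\mu=u(z)$ gives seeds $\hat z^{pq}$ whose two values of $u$ equal 1. Applying this inversion to an optimal seed shows that its two values already equal 1: otherwise $\sigma^{pq}>1$, and the objective would decrease. We have

$$\Phi_C(z)^2=\sum_{p<q}(\sigma^{pq})^2F_C^{pq}(\hat z^{pq})\ge\sum_{p<q}(\sigma^{pq})^2V_C^{pq}.$$

In (2), it follows that $\Phi_C(z')\le(1+\varepsilon)\Phi_C(z)$, while $u(z')\ge u(z)$. This proves (2). Dividing the displayed equality by $\Phi_C(z)^2$ gives

$$\sum_{p<q}\Big(\frac{\varrho_C^{pq}(z)+\varrho_C^{qp}(z)}2\Big)^2F^{pq}_C(\hat z^{pq})=1, \tag{5}$$

which proves (3).

If some $\hat z^{pq}$ is not optimal, replacing it by an optimal seed increases all margins. Hence every weakly Pareto-optimal solution is an expansion of optimal seeds. By Eq. (5), every feasible point satisfies $\sum_{p<q}(\varrho_C^{pq}+\varrho_C^{qp})^2V_C^{pq}\le4$, and expansions of optimal seeds give equality. This sum increases strictly with each margin, so these expansions are Pareto-optimal. □

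Now fix a pair and write its seeds as $z=(\omega,b,\xi,\xi')$. After exchanging the classes if necessary, its costs are $(c,ct)$ with $t\ge1$. Dividing the objective by $c$, define

$$E_t(z)=\|\xi\|_r^2+t\|\xi'\|_r^2,\qquad f_{c,t}(z)=\frac{\|\omega\|^2}{c}+E_t(z),\qquad g_t(c)=\min_{z\text{ seed}}f_{c,t}(z).$$

We also allow $c=0$, which imposes $\omega=0$, and $t=\infty$, which imposes $\xi'=0$. The corresponding term is then omitted. The seed $(0,-1,2\cdot\mathbf 1,0)$ is admissible in all cases, and the minimum is attained and positive as before.

**Property 3.2.** *For $t\in[1,\infty]$, the function $g_t$ is continuous and nonincreasing on $[0,\infty)$, with $g_t\le4n^2$. The function $c\,g_t(c)$ is nondecreasing.*

*Proof.* The seed above gives the bound. Both monotonicity statements follow from the definition, and together they give continuity for $c>0$. As $c\downarrow0$, optimal seeds stay bounded and satisfy $\|\omega\|^2\le4n^2c$. A limit point is admissible for $c=0$, so $g_t(0)\le\lim_{c\downarrow0}g_t(c)$. □

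The next lemma measures the loss from reusing a seed at other costs. In part (1), the loss is the product of a change in the cost and a change in the optimal value. This product is the source of the middle regime.

**Lemma 3.3.** *Let $c>0$.*

1. *If $t\in[1,\infty]$, $0\le c_0\le c$, and the seed $z$ minimizes $f_{c_0,t}$, then*
$$f_{c,t}(z)-g_t(c)\le\Big(1-\frac{c_0^2}{c^2}\Big)\big(g_t(c_0)-g_t(c)\big).$$
2. *If $t,t'\in[1,\infty)$, $|\log(t'/t)|\le2\tau$, and a seed $z$ has $f_{c,t}(z)\le\cosh^2(\tau)\,g_t(c)$, then*
$$f_{c,t'}(z)\le\cosh^2(2\tau)\,g_{t'}(c).$$

The proof is given in Appendix A. To remove the dependence on the cost range, we use the form of the SVM constraints. A *hard-margin seed* is a seed with zero slacks and with least $\|\omega\|$ among such seeds.

**Lemma 3.4.** *Let $c>0$, $t\in[1,\infty]$ and $0<\eta<1$.*

1. *If $t\ge n^2/\eta^2$, then $g_\infty(c)\le(1-\eta)^{-2}g_t(c)$.*
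2. *If $g_t(c)\le\eta^2$, then hard-margin seeds exist, and they satisfy $f_{c,t}\le(1-\eta)^{-2}g_t(c)$.*

*Proof.* Let $(\omega,b,\xi,\xi')$ minimize $f_{c,t}$. In (1), the bound $g_t(c)\le4n^2$ shows that every entry of $\xi'$ is at most $2\eta$. Hence $(\omega,b-\eta,\xi,0)/(1-\eta)$ is a seed. In (2), every slack is at most $\eta$, so $(\omega,b,0,0)/(1-\eta)$ is a seed. Evaluating the objectives at these seeds gives both claims. □

We can now state the main result. With $L=\log(n/\varepsilon)$, let

$$N(T,n,\varepsilon)=1+\min\Big\{\frac{T^2}{\varepsilon},\ \frac{T^{1/2}L^{3/2}}{\varepsilon},\ \frac{L^2}{\varepsilon^{3/2}}\Big\}. \tag{6}$$

**Theorem 3.5.** *Let $0<\varepsilon\le1/2$ and $T\in[0,\infty]$. For any training set with classes of at most $n$ objects, any norm $\|\cdot\|$ and any $r\in[1,\infty]$, every cost box of width at most $T$ has an $\varepsilon$-generator whose lists have $O(N(T,n,\varepsilon))$ seeds.*

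*Each list is obtained from $O(N(T,n,\varepsilon))$ convex programs involving only its two classes. In the Euclidean case, these are SOCPs. For given costs $C$, it suffices to select from each list the seed with least $F^{pq}_C$.*

*Proof.* For $T=0$, use Lemma 3.1. Let $T>0$ and fix a pair. By Lemma 3.1(2), we need a list that contains, for all costs in the box, a seed within a factor $(1+\varepsilon)^2$ of optimal. We treat the costs $(c,ct)$ with $t\ge1$. Exchanging the classes gives a second list of the same order for the other costs. Put

$$\eta=\varepsilon/6,\qquad M=\min\{T,L\},\qquad U=\frac M{\sqrt\eta},\qquad U'=\min\Big\{\sqrt{\frac{TM}\eta},\ \frac L\eta\Big\}.$$

Note that $(1-\eta)^{-2}\le1+3\eta$ and $\log(4n^2/\eta^2)=O(L)$.

*Step 1: one ratio.* Fix $t\in[1,\infty]$, and let $J$ be the interval of the first cost. We construct $O(1+U')$ seeds such that, for every positive $c\in J$, one of them satisfies

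$$f_{c,t}(z)\le(1+3\eta)\,g_t(c). \tag{7}$$

We distinguish two cases.

- (a) If $T\le L/\eta$, enlarge $J$ to $[c_-,c_-e^T]$, where $c_-=\inf J>0$. Put $h=\sqrt{\eta T/M}$ and $\Delta=\sqrt{\eta M/T}$.
- (b) If $T>L/\eta$, enlarge $J$ to $[0,\infty)$. Put $c_-=0$ and $\Delta=\eta$.

Choose the following nodes in $J$:

- the point $c_-$ and, in case (a), all points $c_-e^{jh}\in J$, $j=1,2,\dots$;
- for each level $\Lambda_j=g_t(c_-)e^{-j\Delta}\ge\eta^2$, $j=1,2,\dots$, that $g_t$ attains on $J$, the least point where it does so.

Take an optimal seed at each node, and add a hard-margin seed if one exists.

By Property 3.2, $g_t\le 4n^2$, and in case (a) $\log g_t$ varies by at most $T$ on $J$. So there are $O(M/\Delta)$ attained levels. In both cases $M/\Delta=U'$, and in case (a) also $T/h=U'$. The number of seeds is therefore $O(1+U')$.

Let $c\in J$ be positive. If $g_t(c)\le\eta^2$, Lemma 3.4(2) gives Eq. (7). Otherwise, let $c_0$ be the largest node not exceeding $c$. Then $g_t(c_0)\le e^\Delta g_t(c)$. Indeed, if this failed, a level would lie strictly between $g_t(c)$ and $g_t(c_0)$, and by Property 3.2 its node would lie in $(c_0,c)$.

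Since $\Delta\le\sqrt\eta<0.3$, we have $e^\Delta-1\le\frac32\Delta$. By Lemma 3.3(1), the relative excess of the seed at $c_0$ is at most $2h\cdot\frac32\Delta=3\eta$ in case (a), and at most $\frac32\eta$ in case (b). This proves Eq. (7).

*Step 2: all ratios.* Define $\tau>0$ by $\sinh^2\tau=3\eta$. Then

$$\cosh^2\tau=1+3\eta,\qquad \cosh2\tau=1+\varepsilon,\qquad \tau=\Omega(\sqrt\eta).$$

Consider the ratios in $[1,n^2/\eta^2]$ that occur in the box. Their logarithms lie in an interval of length at most $\min\{2T,\log(n^2/\eta^2)\}=O(M)$. Choose $O(1+U)$ of these ratios so that each of the others is within $2\tau$ of a chosen one on the logarithmic scale. Apply Step 1 to the chosen ratios and to $t=\infty$, and merge the lists.

Let $(c,ct')$ be costs in the box with $t'\ge1$. If $t'\le n^2/\eta^2$, then Eq. (7) for a nearby chosen ratio and Lemma 3.3(2) give a listed seed with $f_{c,t'}\le(1+\varepsilon)^2g_{t'}(c)$. If $t'>n^2/\eta^2$, take the seed given by Eq. (7) for $t=\infty$. It has $\xi'=0$, so Lemma 3.4(1) gives

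$$f_{c,t'}(z)=f_{c,\infty}(z)\le(1+3\eta)^2g_{t'}(c)\le(1+\varepsilon)^2g_{t'}(c).$$

The merged list has $O((1+U)(1+U'))$ seeds. If $T\le L$, then $U=U'=T/\sqrt\eta$, and the first term is the smallest in the minimum of Eq. (6). If $T>L$, that term exceeds the second, $1\le U\le U'$, and

$$UU'=\min\{T^{1/2}L^{3/2}/\eta,\ L^2/\eta^{3/2}\}.$$

In both cases the length is $O(N(T,n,\varepsilon))$.

*Step 3: computation.* The hard-margin seed and each node of the first kind require one convex program. The node and seed for a level $\Lambda_j$ are found together by solving

$$\min_{c,z}\ c\qquad\text{s.t.}\quad f_{c,t}(z)\le\Lambda_j,\quad c\in J,\quad z\text{ a seed}.$$

This problem is convex, because $\|\omega\|^2/c$ is jointly convex, and it is an SOCP in the Euclidean case. By Property 3.2, it is feasible exactly when the level is attained on $J$, and at its solution $f_{c,t}(z)=g_t(c)=\Lambda_j$. We stop at the first level that is infeasible or below $\eta^2$. □

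In the Euclidean case, the same lists approximate the Pareto-optimal solutions in the norm of the projected space.

**Corollary 3.6.** *For $0<\varepsilon\le1/2$, the set of all positive costs has an $\varepsilon$-generator with $O(\varepsilon^{-3/2}\log^2(n/\varepsilon))$ seeds per pair. In the Euclidean case, for every $C$ and every Pareto-optimal $z$, the expansion $z'$ in Eq. (4) can be chosen so that also*

$$\Phi_C(z'-z)\le\sqrt{3\varepsilon}\ \Phi_C(z).$$

*Proof.* Take $T=\infty$ in Theorem 3.5. In the Euclidean case, let $\hat z$ be an optimal seed and $\hat z'$ the selected one. The first-order condition for the quadratic form $F_C^{pq}$ on the convex set of seeds gives

$$F_C^{pq}(\hat z'-\hat z)\le F_C^{pq}(\hat z')-V_C^{pq}\le3\varepsilon V_C^{pq}.$$

Both $z$ and $z'$ are expansions with $\mu=u(z)$. Multiply by $(\sigma^{pq})^2$ and sum over the pairs. □

Since $l$ does not enter the bounds, they also apply to kernel classifiers, by working in the span of the feature vectors.

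## 4. Computational lower bound

In this section we consider the Euclidean case. We build two classes for which a nearly optimal normal encodes a probability vector determined by the costs. We then choose many costs whose probability vectors are far apart. Distances are measured by the triangular discrimination (see Topsøe, 2000),

$$d(\pi,\pi')=\sum_\nu\frac{(\pi_\nu-\pi'_\nu)^2}{\pi_\nu+\pi'_\nu}.$$

**Lemma 4.1.** *Let $0<\varepsilon\le1/100$ and $K\ge1$. For $\nu=1,\dots,l$, let $\gamma_\nu>0$ and $\alpha_\nu,\beta_\nu\ge1$. For positive costs $(c,c')$, put*

$$D_\nu=\gamma_\nu+c\alpha_\nu+c'\beta_\nu,\qquad \pi_\nu=\frac{D_\nu^{-1}}{\sum_{\nu'}D_{\nu'}^{-1}},$$

*and call the costs admissible if $\min_\nu D_\nu\le K\min\{c,c'\}$.*

*There are two classes in $\mathbb R^l$, of $O(Kl^2\varepsilon^{-4})$ objects each, with the following property. Suppose that two admissible cost pairs have seeds within a factor $(1+2\varepsilon)^2$ of optimal in Eq. (2), with normals on one line through the origin. Then their probability vectors satisfy $d(\pi,\pi')\le26\varepsilon$.*

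*Proof.* Put $R=l/\varepsilon$ and $n_0=\lceil2KR^2/\varepsilon^2\rceil$. Let $x^\circ$ have coordinates $1/(R\sqrt{\gamma_\nu})$, and let $\mathbf e_\nu$ be the unit vectors.

- The first class consists of $n_0$ copies of $x^\circ$ and the $2l$ objects $\pm\sqrt{\alpha_\nu/\gamma_\nu}\,\mathbf e_\nu$.
- The second class consists of $n_0$ copies of $-x^\circ$ and the $2l$ objects $\pm\sqrt{\beta_\nu/\gamma_\nu}\,\mathbf e_\nu$.

Write $\omega_\nu=R\sqrt{\gamma_\nu}\,v_\nu$ and $S=\sum_\nu v_\nu=\omega x^\circ$. On the objects lying on the axes, $\omega$ takes the values $\pm R\sqrt{\alpha_\nu}v_\nu$ and $\pm R\sqrt{\beta_\nu}v_\nu$.

Fix admissible costs, write $F$ and $V$ for the objective and optimum of Eq. (2), and let $Q(v)^2=\sum_\nu D_\nu v_\nu^2$. Since $D_\nu\ge c+c'$, the Cauchy–Schwarz inequality gives

$$|S|\sqrt{l(c+c')}\le lQ(v)=\varepsilon RQ(v). \tag{8}$$

First take $v=\pi$ and $b=0$, with zero slack on the copies. In each opposite pair of objects of the first class, use the slacks $1$ and $1+R\sqrt{\alpha_\nu}\pi_\nu$. Do the same with $\beta_\nu$ in the second class. This gives a seed, so by the triangle inequality and Eq. (8),

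$$\sqrt V\le RQ(\pi)+\sqrt{2l(c+c')}\le(1+2\varepsilon)RQ(\pi).$$

Now take any seed with $F\le(1+2\varepsilon)^2V$. Then

$$\sqrt F\le(1+2\varepsilon)^2RQ(\pi). \tag{9}$$

As $Q(\pi)^2=1/\sum_\nu D_\nu^{-1}\le K\min\{c,c'\}$, we get $F\le n_0\varepsilon^2\min\{c,c'\}$. So each class has a copy with slack at most $\varepsilon$, and the constraints of these two copies give

$$S\ge1-\varepsilon+|b|.$$

In each opposite pair of the first class, one object has slack at least $R\sqrt{\alpha_\nu}|v_\nu|-|b|$. The same holds with $\beta_\nu$ in the second class. By the triangle inequality and Eq. (8),

$$RQ(v)\le\sqrt F+|b|\sqrt{l(c+c')}\le\sqrt F+\varepsilon RQ(v).$$

Put $\bar v=v/S$. With Eq. (9), this yields $Q(\bar v)\le(1+2\varepsilon)^2(1-\varepsilon)^{-2}Q(\pi)$. Since $D_\nu=Q(\pi)^2/\pi_\nu$ and $\sum_\nu\bar v_\nu=1$,

$$\sum_\nu\frac{(\bar v_\nu-\pi_\nu)^2}{\pi_\nu}=\frac{Q(\bar v)^2}{Q(\pi)^2}-1\le\Big(\frac{1+2\varepsilon}{1-\varepsilon}\Big)^4-1\le13\varepsilon.$$

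The vector $\bar v$ depends only on the line spanned by $\omega$, so it is the same for both cost pairs. The result follows by summing

$$\frac{(\pi_\nu-\pi_\nu')^2}{\pi_\nu+\pi'_\nu}\le\frac{(\bar v_\nu-\pi_\nu)^2}{\pi_\nu}+\frac{(\bar v_\nu-\pi'_\nu)^2}{\pi'_\nu}.\qquad\square$$

**Lemma 4.2.** *There is an absolute constant $k_1>0$ with the following property. Let $A,B,\delta>0$, $\delta^2\le\lambda\le1/2$ and $h=\delta/\sqrt\lambda$. Consider the indices*

$$(i,j)\in\delta\mathbb Z\times\mathbb Z,\qquad |i|\le A+2,\qquad -1/\lambda\le j\le B+1.$$

*For $s\in h\mathbb Z\cap[0,B]$ and $\theta\in\delta\mathbb Z\cap[-A,A]$, let $\pi^{s,\theta}$ be the probability vector proportional to*

$$W^{s,\theta}_{ij}=\frac{e^{\lambda(j-s)}}{e^{j-s}+2\cosh(i-\theta)}.$$

*Then $d(\pi^{s,\theta},\pi^{s',\theta'})\ge k_1\delta^2$ whenever $(s,\theta)\neq(s',\theta')$.*

The proof is given in Appendix B. The following theorem counts only the directions of the normals, so it allows all other variables to be chosen freely.

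**Theorem 4.3.** *There are absolute constants $\varepsilon_0,k_0>0$ such that the following holds in the Euclidean case. Let $m\ge2$, $T\in[0,\infty]$ and $n^{-1/8}\le\varepsilon\le\varepsilon_0$. There are $m$ classes of at most $n$ objects, in dimension $O(\varepsilon^{-3/2}\log^2n)$, and a cost box $\mathcal C$ of width at most $T$, with the following property for every pair $p<q$ with $p+q$ odd.*

*Let $\mathcal U$ be a set of lines through the origin. Suppose that, for every $C\in\mathcal C$ and every Pareto-optimal $z$ of Eq. (1), some feasible $z'$ satisfies Eq. (4) and has its normal for the pair $(p,q)$ on a line of $\mathcal U$. Then*

$$|\mathcal U|\ge k_0N(T,n,\varepsilon).$$

*Proof.* The set $\mathcal U$ is nonempty, so it suffices to assume $T>0$ and prove $|\mathcal U|=\Omega(N-1)$. Note that $\log n\le L\le\frac98\log n$. Put

$$M=\min\{T,\log n\},\quad \delta^2=\frac{27\varepsilon}{k_1},\quad A=\frac M{96},\quad B=\min\Big\{\frac T2,\frac M{32\delta^2}\Big\},\quad \lambda=\frac M{32B}.$$

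Then $\lambda=\max\{M/(16T),\delta^2\}$, which lies in $[\delta^2,1/2]$ if $\varepsilon_0$ is small. Use the indices $\nu=(i,j)$ of Lemma 4.2. There are $O(\delta^{-1}\log n)$ values of $i$ and $O(\delta^{-2}\log n)$ values of $j$, so $l=O(\varepsilon^{-3/2}\log^2n)$.

With $\Gamma=e^{A+\lambda B+3}$, define

$$\gamma_{ij}=\Gamma e^{(1-\lambda)j},\qquad\alpha_{ij}=\Gamma e^{i-\lambda j}\ge1,\qquad\beta_{ij}=\Gamma e^{-i-\lambda j}\ge1.$$

To each $(s,\theta)$ of Lemma 4.2, associate the costs $c=e^{s-\theta}$ and $c'=e^{s+\theta}$. Then

$$D_{ij}=\Gamma e^{s-\lambda j}\big(e^{j-s}+2\cosh(i-\theta)\big),$$

so the probability vector of Lemma 4.1 is $\pi^{s,\theta}$. Moreover,

$$D_{00}=\Gamma(1+c+c')\le3\Gamma e^{2A}\min\{c,c'\}.$$

Thus all these costs are admissible for $K=3\Gamma e^{2A}\le3e^3n^{1/16}$. The two classes of Lemma 4.1 have size

$$O(n^{1/16}\varepsilon^{-7}\log^4n)=O(n^{15/16}\log^4n).$$

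Since $n\ge\varepsilon_0^{-8}$, this is at most $n$ if $\varepsilon_0$ is small. Let the odd classes be copies of the first class and the even classes copies of the second. Let all intervals of $\mathcal C$ be $[e^{-A},e^{A+B}]$. They contain all the costs above, and $B+2A\le T$.

Fix a pair with $p+q$ odd and a point $(s,\theta)$. Choose $C\in\mathcal C$ that assigns, within this pair, $c$ to the odd class and $c'$ to the even class. Expand optimal seeds with $\mu^{pq}=\mu^{qp}=1$ and all other parameters small enough. By Lemma 3.1(1), this gives a Pareto-optimal $z$ with

$$\varrho_C^{pq}(z)=\varrho_C^{qp}(z)\ge\frac{1+\varepsilon}{1+2\varepsilon}\,(V_C^{pq})^{-1/2}.$$

The hypothesis and Lemma 3.1(3) give a seed with $F_C^{pq}\le(1+2\varepsilon)^2V^{pq}_C$ whose normal lies on a line of $\mathcal U$. The order of the two classes only affects the sign of the hyperplane, and hence not this line.

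Distinct points $(s,\theta)$ need distinct lines, because Lemmas 4.1 and 4.2 would otherwise give $27\varepsilon\le26\varepsilon$. Therefore

$$|\mathcal U|\ge\frac A\delta\cdot\frac Bh=\frac{A\sqrt{BM/32}}{\delta^2}=\Omega\Big(\frac{M^{3/2}\min\{T,M/\varepsilon\}^{1/2}}{\varepsilon}\Big).$$

For $T\le\log n$, this has the order of the first term in the minimum of Eq. (6). For $T>\log n$, it has the order of the smaller of the other two. □

**Corollary 4.4.** *Consider the Euclidean case with $n^{-1/8}\le\varepsilon\le\varepsilon_0$. Take the worst case over all training sets with $m$ classes of at most $n$ objects, in any dimension, and all cost boxes of width at most $T$. Then the least total number of seeds in an $\varepsilon$-generator is $\Theta(m^2N(T,n,\varepsilon))$. For the set of all positive costs, it is $\Theta(m^2\varepsilon^{-3/2}\log^2n)$.*

*Proof.* Theorem 3.5 gives the upper bound. Eq. (3) keeps the normal of each seed on one line, so Theorem 4.3 bounds the length of $\lfloor m^2/4\rfloor$ lists from below. □

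## 5. Conclusions

Liu et al. (2021) showed that one binary solution per pair generates the Pareto frontier of **PM** for fixed costs. We have shown that $O(\varepsilon^{-3/2}\log^2(n/\varepsilon))$ solutions per pair generate the frontiers for all costs within a factor $1+\varepsilon$, through the same formula. Once the lists are computed, a change of costs requires no training, since the selection uses only three stored norms per seed.

For the Euclidean model in unrestricted dimension and $n^{-1/8}\le\varepsilon\le\varepsilon_0$, Eq. (6) is the exact worst-case order for every width of the cost range. We have not proved matching lower bounds for other norms, for fixed dimension or for smaller $\varepsilon$. All guarantees concern the margins on the training set.

## Appendix A. Proof of Lemma 3.3

Let $a(z)$ be a vector of seminorms of $z$, and let $z_*$ minimize the Euclidean length $|a(z)|$ on a convex set. For $y$ in this set and $\zeta\in[0,1]$,

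$$|a(z_*)|\le|a((1-\zeta)z_*+\zeta y)|\le|(1-\zeta)a(z_*)+\zeta a(y)|.$$

Squaring and differentiating the last expression at $\zeta=0$ gives

$$\langle a(z_*),a(y)-a(z_*)\rangle\ge0. \tag{A.1}$$

*Part (1).* If $c_0=0$, then $f_{c,t}(z)=g_t(0)$ and the claim holds. Let $c_0>0$, and let $y$ minimize $f_{c,t}$. Denote the norms of the normals of $z$ and $y$ by $w_0$ and $w$. Put $s_0=E_t(z)^{1/2}$ and $s=E_t(y)^{1/2}$. Applying Eq. (A.1) at both minimizers, on the seeds with $\xi'=0$ if $t=\infty$, we get

$$\frac{w_0(w-w_0)}{c_0}+s_0(s-s_0)\ge0,\qquad\frac{w(w_0-w)}{c}+s(s_0-s)\ge0.$$

Their sum gives $(w-w_0)(w_0/c_0-w/c)\ge0$. Hence $w_0\ge(c_0/c)w$ if $w>w_0$, and the same inequality is trivial otherwise.

Put $\kappa=1/c_0-1/c\ge0$. Since $g_t(c_0)\le f_{c_0,t}(y)=g_t(c)+\kappa w^2$,

$$f_{c,t}(z)=g_t(c_0)-\kappa w_0^2\le g_t(c_0)-\frac{c_0^2}{c^2}\big(g_t(c_0)-g_t(c)\big).$$

Subtracting $g_t(c)$ proves the claim.

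*Part (2).* The argument uses a form of the Kantorovich inequality for two vectors (cf. Bauer and Householder, 1960), which we derive directly. Let $z_*$ minimize $f_{c,t}$, and put

$$a(\omega,b,\xi,\xi')=\big(\|\omega\|/\sqrt c,\ \|\xi\|_r,\ \sqrt t\,\|\xi'\|_r\big),\qquad a_*=a(z_*).$$

With $\chi=\frac12\log(t'/t)$ and $P=\operatorname{diag}(e^{-\chi},e^{-\chi},e^{\chi})$, every seed $y$ has $f_{c,t'}(y)=e^\chi\langle a(y),Pa(y)\rangle$. By Eq. (A.1) and the Cauchy–Schwarz inequality,

$$|a_*|^4\le\langle a_*,a(y)\rangle^2\le\langle a(y),Pa(y)\rangle\,\langle a_*,P^{-1}a_*\rangle.$$

Let $\bar a$ and $\bar a_*$ be the unit vectors along $a(z)$ and $a_*$. Taking $y$ optimal for $(c,t')$ and using $|a(z)|\le|a_*|\cosh\tau$, we obtain

$$\frac{f_{c,t'}(z)}{g_{t'}(c)}\le\cosh^2(\tau)\,\langle\bar a,P\bar a\rangle\,\langle\bar a_*,P^{-1}\bar a_*\rangle. \tag{A.2}$$

Eq. (A.1) also gives $\langle\bar a,\bar a_*\rangle\ge1/\cosh\tau$, so

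$$|\bar a-\bar a_*|\,|\bar a+\bar a_*|=2\sqrt{1-\langle\bar a,\bar a_*\rangle^2}\le2\tanh\tau.$$

Write $P^{\pm1}=\cosh\chi\cdot\mathrm{Id}\pm\sinh\chi\cdot\Sigma$, where $\Sigma=\operatorname{diag}(-1,-1,1)$. Since $|\chi|\le\tau$, the arithmetic mean of the two inner products in Eq. (A.2) is

$$\cosh\chi+\tfrac12\sinh\chi\,\langle\bar a-\bar a_*,\Sigma(\bar a+\bar a_*)\rangle\le\cosh\tau+\sinh\tau\tanh\tau=\frac{\cosh2\tau}{\cosh\tau}.$$

Their product is at most the square of this mean, which proves the claim. □

## Appendix B. Proof of Lemma 4.2

By symmetry, assume $s\le s'$. Write $\pi=\pi^{s,\theta}$ and $\pi'=\pi^{s',\theta'}$. For real $x$ and $y$,

$$e^x+2\cosh y\ge\exp\big(\tfrac34\max\{x,0\}+\tfrac14|y|\big).$$

As $\lambda\le1/2$ and $\delta\le1$, summing geometric series gives $\sum_{i,j}W^{s,\theta}_{ij}=O(1/(\lambda\delta))$.

Call $(i,j)\in\delta\mathbb Z\times\mathbb Z$ *central* if $|i-\theta|\le2$ and $-1/\lambda\le j-s\le1$. All such points are indices. They have $W^{s,\theta}_{ij}\ge e^{-1}/(e+2\cosh2)$, and hence $\pi_{ij}=\Omega(\lambda\delta)$.

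Put $\phi_\nu=\log(\pi_\nu/\pi'_\nu)$. The term of $d(\pi,\pi')$ with index $\nu$ equals $(\pi_\nu+\pi'_\nu)\tanh^2(\phi_\nu/2)$. If the values of $\phi$ at two central indices differ by at least $\kappa\in(0,1]$, one of them has modulus at least $\kappa/2$. These two indices then contribute

$$\Omega(\lambda\delta\kappa^2) \tag{B.1}$$

to $d(\pi,\pi')$. It remains to find enough disjoint pairs of this kind.

*Case 1: $\theta\neq\theta'$.* Put $\zeta=|\theta-\theta'|\ge\delta$. For each integer $j\in[s-1/\lambda,s]$ and each $y\in\delta\mathbb Z\cap[1,2]$, pair the central indices $(\theta+y,j)$ and $(\theta-y,j)$. This gives at least $1/(4\lambda\delta)$ disjoint pairs.

The vector $\pi$ has equal entries on each pair. The two entries of $W^{s',\theta'}$ have equal numerators, and their denominators are $H_\pm=X+2\cosh(y\pm\zeta)$, where $X=e^{j-s'}\le1$. So the two values of $\phi$ differ by

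$$\log\frac{H_+}{H_-}\ge2\,\frac{H_+-H_-}{H_++H_-}=\frac{4\sinh y\sinh\zeta}{X+2\cosh y\cosh\zeta}\ge\frac43\tanh y\tanh\zeta\ge\frac\delta2.$$

The last step uses $\tanh\zeta\ge\delta\tanh1$. By Eq. (B.1), $d(\pi,\pi')=\Omega(\delta^2)$.

*Case 2: $\theta=\theta'$.* Then $s'\ge s+h$, and $h\le1$. Let $j=\lfloor s\rfloor$. For each $i\in\delta\mathbb Z$ with $|i-\theta|\le1$, pair the central indices $(i,j)$ and $(i,j+1)$. This gives at least $1/\delta$ disjoint pairs. Put

$$X=e^{j-s}\in[e^{-1},1],\qquad H=2\cosh(i-\theta)\in[2,2\cosh1],\qquad\psi(Y)=\frac{e^{s-s'}Y+H}{Y+H}.$$

Up to a common factor, the values of $\pi/\pi'$ on the pair are $\psi(X)$ and $\psi(eX)$. Since $0<\psi(eX)\le\psi(X)\le1$, the two values of $\phi$ differ by at least

$$\psi(X)-\psi(eX)=(1-e^{s-s'})\,\frac{(e-1)XH}{(X+H)(eX+H)}=\Omega(h).$$

By Eq. (B.1), $d(\pi,\pi')=\Omega(\lambda h^2)=\Omega(\delta^2)$. □
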